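\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defu}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The number of points needed to decide a monotone policy on most of the $n$-probability simplex, under first order stochastic dominance and under the monotone likelihood ratio order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone policy that has been computed at finitely many beliefs is thereby known at some of the beliefs comparable to them. We determine how many beliefs are needed to know the policy on all but a fraction $\eps$ of the volume of the $n$-probability simplex, for large $n$. For first order stochastic dominance and $n^{-1/3}\le\eps\le\frac12$ the answer is $\exp(\Theta(\eps^{-2}\log^2n))$. For the monotone likelihood ratio order and fixed $0<\eps<1$ it is $((c_\eps+o(1))n^{3/2})^n$, with an explicit constant $c_\eps$. In both cases uniform random points attain the bound for all monotone policies at once, and one linear threshold policy forces it for every choice of points. If the policy may be guessed by a randomized algorithm with expected error $\eps\in[2^{-n},\frac14]$, the second answer becomes $(\Theta(\sqrt n/\eps))^n$.
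\end{abstract}

\section{Introduction}

Structural results for Markov decision processes and their partially observable versions (POMDPs) say that an optimal policy or a value function is monotone in some partial order \cite{Lov,Kri}. Their computational promise is that solving the problem at one point gives information about comparable points for free (see \cite{JP} for an algorithm built on this idea). To measure the strength of the two standard orders on beliefs, Fried \cite{Fri} showed that two uniform points of the $n$-probability simplex are comparable with probability $\frac{2}{n+1}$ under first order stochastic dominance and $\frac{2}{(n+1)!}$ under the monotone likelihood ratio (MLR) order. The first formula was later extended to other distributions in \cite{CCGO}.

These probabilities do not yet say how much work monotonicity saves. A solved point decides the action at a comparable point only if the comparison goes in the right direction. We therefore ask for the least number $Q(n,\eps)$ of points whose actions decide every monotone two-action policy on all but a fraction $\eps$ of the simplex. One might expect about $n$ and $n!$ points, respectively. We show that far more are needed. For stochastic dominance, large $n$ and $n^{-1/3}\le\eps\le\frac12$ (Theorem \ref{thm:s}),
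$$Q_s(n,\eps)=\exp\Big(\Theta\Big(\frac{\log^2n}{\eps^2}\Big)\Big).$$
For the MLR order, fixed $0<\eps<1$ and $n\to\infty$ (Theorem \ref{thm:r}),
$$Q_r(n,\eps)=\bigg((1+o(1))\,\frac{e^{\gamma}}{\sqrt{2\pi e}}\cdot\frac{n^{3/2}}{\Phi^{-1}\big(\frac{1+\eps}{2}\big)}\bigg)^{n},$$
where $\gamma$ is Euler's constant and $\Phi$ is the standard normal distribution function. The upper bounds are attained by independent uniform points. The lower bounds hold for a linear threshold policy, even if the points are chosen with full knowledge of it. Finally, if an MLR monotone policy may be guessed rather than deduced, with expected error $\eps\in[2^{-n},\frac14]$, then $(\Theta(\sqrt n/\eps))^n$ evaluations are necessary and sufficient (Theorem \ref{thm:g}). Thus, for fixed $\eps\le\frac14$ and $p=\frac{2}{(n+1)!}$, deducing costs $p^{-3/2+o(1)}$ evaluations and guessing costs $p^{-1/2+o(1)}$. All of this concerns the uniform measure and the use of monotonicity alone. It does not restrict algorithms that use more about the policy.

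The closest earlier work that we know treats the coordinatewise order on the cube $[0,1]^d$. For fixed $d$, rates of convergence go back to Papageorgiou \cite{Pap}. For growing $d$, deterministic approximation needs exponentially many evaluations \cite{HNW}, and about $(d/\eps)^d$ suffice \cite{Kun}. For fixed small $\eps$, randomization lowers the cost to $\exp(d^{1/2+o(1)})$ \cite{BT,Kun}. The two orders on the simplex behave differently. Under stochastic dominance the deterministic cost is quasi-polynomial for fixed $\eps$, and under the MLR order even the randomized cost is superexponential.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line, and logarithms are natural. Let
$$\Delta^n=\{(x_0,\ldots,x_n)\in\R^{n+1}\;|\;x_i\ge0,\ x_0+\cdots+x_n=1\}.$$
Let $\mu$ be the uniform probability measure on $\Delta^n$ and let $X$ have law $\mu$. We may take $X_i=E_i/\sum_jE_j$, where $E_0,\ldots,E_n$ are independent standard exponential variables. We put $\kappa_k=\min\{k,n+1-k\}$.

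\begin{defu}
For $x,x'\in\Delta^n$ we write $x\le_sx'$ if $\sum_{i\ge k}x_i\le\sum_{i\ge k}x'_i$ for all $k$, and $x\le_rx'$ if $x'_ix_j\le x_ix'_j$ for all $i<j$. A \textbf{monotone policy} for one of these orders $\preceq$ is a Borel function $f:\Delta^n\to\{0,1\}$ such that $x\preceq x'$ implies $f(x)\le f(x')$. A \textbf{linear policy} is the indicator of a set $\{\sum_ih_ix_i\ge\theta\}$ with $h_0\le\cdots\le h_n$.
\end{defu}

Since $x\le_rx'$ implies $x\le_sx'$ (see \cite{Kri}), a linear policy is monotone for both orders. It is the optimal policy of a one-step problem in which the advantage of action $1$ in state $i$ is $h_i-\theta$.

\begin{defu}
Let $f$ be a monotone policy and let $A\subset\Delta^n$ be finite.
\begin{enumerate}
\item[(1)] A point $a$ \textbf{decides} $x$ if $a\preceq x$ and $f(a)=1$, or if $x\preceq a$ and $f(a)=0$.
\item[(2)] $U(f,A)$ is the $\mu$-measure of the set of points decided by no $a\in A$, and $U(A)=\max_fU(f,A)$.
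\item[(3)] $Q(n,\eps)=\min\{|A|\;|\;U(A)\le\eps\}$.
\end{enumerate}
A subscript $s$ or $r$ indicates the order.
\end{defu}

\begin{rem}
Our lower bounds concern $U(f,A)$ for one fixed $f$ and all $A$, so they apply to adaptively chosen points. Our upper bounds also apply to value functions and to policies with several ordered actions. Indeed, let $f:\Delta^n\to[0,1]$ be increasing, and let $\underline f$ and $\overline f$ be the least and the greatest such function agreeing with $f$ on $A$. Then $\int(\overline f-\underline f)\,d\mu=\int_0^1U(1_{\{f>t\}},A)\,dt\le U(A)$.
\end{rem}

\begin{lem}\label{lem:slab}
Let $W$ be a random variable with variance at most $\sigma^2$ and let $0<\beta\le1$. Some closed interval of length $8\beta\sigma$ contains $W$ with probability at least $3\beta/4$.
\end{lem}
\begin{proof}
We have $P[|W-\E W|\le2\sigma]\ge\frac34$. Divide this range into $\lfloor1/\beta\rfloor\ge1/(2\beta)$ equal parts and take the most likely one.
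\end{proof}

\section{First order stochastic dominance}

For $1\le k\le n$ put
$$T_k(x)=x_{n-k+1}+\cdots+x_n,\qquad R_k(x)=-\log(1-T_k(x)).$$
Then $x\le_sx'$ if and only if $R_k(x)\le R_k(x')$ for all $k$. The $T_k(X)$ are distributed as the order statistics of $n$ uniform variables. By R\'enyi's representation \cite{Ren},
\begin{equation}\label{eq:renyi}
R_k(X)=\sum_{i=1}^k\lambda_i\xi_i,\qquad\lambda_i=\frac1{n+1-i},
\end{equation}
with independent standard exponential $\xi_i$. Let $v_k=\sum_{i\le k}\lambda_i^2$. The last $\kappa_k$ indices in this sum satisfy $\lambda_i\ge\lambda_k/2$, so
\begin{equation}\label{eq:v}
\kappa_k\lambda_k^2\le4v_k.
\end{equation}
For an integer $4\le K\le n/4$ define the tolerances
$$d_k=\begin{cases}n^{-3},&\kappa_k\le K,\\ 3\sqrt{v_k/K},&\kappa_k>K.\end{cases}$$

The first lemma divides most of the simplex into small cells. It uses adaptive dyadic subdivision, in the spirit of \cite{BS}.

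\begin{lem}\label{lem:cells}
There are at most $\exp(CK\log n)$ disjoint Borel sets, of total measure at least $1-C/K$, such that any two points $x,x'$ of the same set satisfy $|R_k(x)-R_k(x')|\le d_k$ for all $k$.
\end{lem}
\begin{proof}
Let $k_0=K$. As long as $k_j<n-K$, let $L_j$ be the largest power of $2$ not exceeding $\kappa_{k_j}/K$, and put
$$k_{j+1}=k_j+L_j,\qquad B_j=\{k_j+1,\ldots,k_{j+1}\},\qquad\delta_j=\sqrt{v_{k_j}/K}.$$
The blocks $B_j$ cover all $k$ with $\kappa_k>K$. Each satisfies $\sum_{i\in B_j}1/\kappa_i\ge1/(4K)$, so there are at most $CK\log n$ of them. For $i\in B_j$ we have $\lambda_i\le2\lambda_{k_j}$, and hence $\lambda_i^2\le16\delta_j^2/L_j$ by \eqref{eq:v}.

Let $Y_k=R_k(X)-\E R_k(X)$, and let $\eta_i=(Y_i-Y_{i-1})/\delta_j$ for $i\in B_j$. The $\eta_i$ are independent and centered, and $\E\eta_i^8\le CL_j^{-4}$. Let $J_j$ be the least $l\geq0$ such that, when $B_j$ is cut into $2^l$ equal consecutive pieces, $Y$ oscillates by at most $\delta_j$ on each piece. Single indices have no oscillation, so $2^{J_j}\le L_j$. By the Doob and Marcinkiewicz--Zygmund inequalities for eighth moments, a given piece of length $2^{-l}L_j$ fails with probability at most $C2^{-4l}$. Thus $P[J_j>l]\le C2^{-3l}$. It follows that the independent variables
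$$M_j=2^{J_j}+\sum_{i\in B_j}\eta_i^2$$
satisfy $\E M_j^2\le C$. Let $M=\lceil C_1K\log n\rceil$ with $C_1$ a large constant. By Chebyshev's inequality, and since $R_n(X)$ is distributed as the maximum of $n$ standard exponential variables, the event
$$\sum_jM_j\le M,\qquad R_n(X)\le2\log n$$
has probability at least $1-C/K$.

We attach a code to each point of this event. First record $\lfloor n^3R_k\rfloor$ for the $2K$ indices with $\kappa_k\le K$. There are at most $\exp(CK\log n)$ possibilities, and the record gives an estimate of $Y_K$ with error at most $n^{-3}\le\delta_0$. Next record all the $J_j$, for which there are at most $2^M$ possibilities. Finally go through the pieces from left to right. On a piece of $B_j$ with first index $i$, add to the current estimate the integer multiple of $\delta_j$ that brings it closest to $Y_i$, and record that integer.

The error on the whole piece is then at most $\frac32\delta_j$. Since the $\delta_j$ increase, the recorded integer has absolute value at most $2+|\eta_i|\le3+\eta_i^2$. So we record at most $M$ integers whose absolute values add up to at most $3M$, which leaves at most $2^{5M}$ possibilities. The sets of points with a common code have the required properties.
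\end{proof}

Next we move a random point by more than the width of a cell while hardly changing its law.

\begin{lem}\label{lem:move}
Let $n$ be large and $128\log n\le K\le n/4$. There are random points $X^{(j)}$, $-2\le j\le2$, and random variables $G_k\ge0$ such that
\begin{enumerate}
\item[(1)] $R_k(X^{(j)})=R_k(X)+jG_k$ for all $j$ and $k$;
\item[(2)] with probability at least $1-2/n$, we have $G_k\ge d_k$ for all $k$;
\item[(3)] the law of each $X^{(j)}$ is within $C\sqrt{(\log n)/K}$ of $\mu$ in total variation.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t=6/\sqrt K\le\frac14$ and $a_i=\lambda_i/\sqrt{v_i}\le1$. Define $X^{(j)}$ by replacing $\xi_i$ with $(1+jta_i)\xi_i$ in \eqref{eq:renyi}. Then (1) holds with
$$G_k=t\sum_{i\le k}\lambda_ia_i\xi_i\ge\frac t{\sqrt{v_k}}\sum_{i\le k}\lambda_i^2\xi_i.$$
A sum $S$ of independent nonnegative variables $S_i$ satisfies $P[S\le\E S-u]\le\exp(-u^2/(2\sum\E S_i^2))$. With \eqref{eq:v} this gives
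$$P\Big[\sum_{i\le k}\lambda_i^2\xi_i\le\frac{v_k}2\Big]\le\exp\Big(-\frac{v_k}{16\lambda_k^2}\Big)\le e^{-\kappa_k/64},$$
which is at most $n^{-2}$ when $\kappa_k>K$. Also, $G_k\ge t\xi_1/n\ge n^{-3}$ for all $k$ unless $\xi_1<1/n$. This proves (2).

For $|u|\le\frac12$, the relative entropy of the exponential law of mean $1+u$ with respect to the standard one is $u-\log(1+u)\le u^2$. Since $\sum a_i^2\le\sum4/\kappa_i\le C\log n$, Pinsker's inequality gives (3).
\end{proof}

For the lower bound we use a policy that gives equal weight to about $\log n$ scales of tail sums.

\begin{prop}\label{prop:slow}
Let $n$ be large and $n^{-1/3}\le\eps\le\frac12$. There is a linear policy $f$ such that $U_s(f,A)\le\eps$ implies $|A|\ge\exp(c\eps^{-2}\log^2n)$.
\end{prop}
\begin{proof}
Let $\alpha=C_2\eps^2/\log n\le1$, where $C_2$ is a large constant, and let $m=\lfloor(\log n)/(4\alpha)\rfloor$. Put $k_0=0$, $k_1=1$ and $k_{j+1}=\lceil(1+\alpha)k_j\rceil$ for $j\geq1$. Then $k_j-k_{j-1}\ge\alpha k_j/2$. Moreover $k_{j+1}+1/\alpha\le(1+\alpha)(k_j+1/\alpha)$, so $k_m\le(2/\alpha)n^{1/4}\le n/4$. Let
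$$W_j(x)=\frac{n}{\sqrt{k_j}}\,T_{k_j}(x),\qquad\rho(x)=\sum_{j=1}^mW_j(x).$$
For $k\le l$ the covariance of $T_k(X)$ and $T_l(X)$ is $\frac{k(n+1-l)}{(n+1)^2(n+2)}\le k/n^2$. Hence
$$\operatorname{Var}\rho(X)\le\sum_{i,j}(1+\alpha)^{-|i-j|/2}\le\frac{Cm}\alpha,\qquad P\Big[T_{k_m}(X)>\frac12\Big]\le\frac4n\le\frac\eps4.$$
By Lemma \ref{lem:slab} with $\beta=2\eps$, there are $\theta$ and $r\le C\eps\sqrt{m/\alpha}$ such that
$$S=\{x\;|\;|\rho(x)-\theta|\le r,\ T_{k_m}(x)\le\tfrac12\}$$
has measure at least $5\eps/4$. Let $f$ be the indicator of $\{\rho\ge\theta\}$, which is a linear policy.

Suppose that $a$ decides $x\in S$. Then $\rho(a)$ lies between $\theta$ and $\rho(x)$, and all the differences $W_j(x)-W_j(a)$ have the same sign. Therefore $\sum_j|W_j(x)-W_j(a)|\le r$. This confines $(W_j(x))_j$ to a set of volume $(2r)^m/m!$ that depends only on $a$.

A sum of $l$ independent exponential variables with means at least $1/n$ has density at most $n/\sqrt l$. This is clear for $l=1$. For $l\ge2$ it follows by Fourier inversion, since the characteristic function has modulus at most $(1+lt^2/(2n^2))^{-1}$. Apply this to the independent increments of $(R_{k_j}(X))_j$, and note that $dR/dT\le2$ when $T\le\frac12$. On the region $T_{k_m}\le\frac12$, the density of $(W_j(X))_j$ is then at most $(8/\alpha)^{m/2}$. So the part of $S$ decided by one point has measure at most
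$$\Big(\frac8\alpha\Big)^{m/2}\frac{(2r)^m}{m!}\le\Big(\frac{C\eps}{\alpha\sqrt m}\Big)^m\le\Big(\frac{C\eps}{\sqrt{\alpha\log n}}\Big)^m\le e^{-m},$$
if $C_2$ is large enough. Thus $U_s(f,A)\le\eps$ forces $|A|\ge\eps e^m/4$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:s}
There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $n^{-1/3}\le\eps\le\frac12$,
$$\exp(c\eps^{-2}\log^2n)\le Q_s(n,\eps)\le\exp(C\eps^{-2}\log^2n).$$
A set $A$ of $\lfloor\exp(C\eps^{-2}\log^2n)\rfloor$ independent uniform points satisfies $U_s(A)\le\eps$ with probability at least $1-e^{-n}$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:slow}. For the upper bound let $K=\lceil C_3\eps^{-2}\log n\rceil$ with $C_3$ a large constant. For large $n$ both lemmas apply. Let $\mathcal M$ be the number of cells in Lemma \ref{lem:cells}, and let $A$ consist of at least $(n\mathcal M)^2$ independent uniform points. Except with probability $\mathcal Me^{-n\mathcal M}\le e^{-n}$, the set $A$ meets every cell of measure at least $1/(n\mathcal M)$. Fix such an $A$. The union $H$ of the cells that it meets has measure at least $1-C/K$.

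Let $\tau$ be the bound in Lemma \ref{lem:move}(3). Except with probability $C/K+2\tau$, both $X^{(-1)}$ and $X^{(1)}$ lie in $H$ and $G_k\ge d_k$ for all $k$. In that case take $a,b\in A$ in the cells of $X^{(-1)}$ and $X^{(1)}$, respectively. Then
$$X^{(-2)}\le_sa\le_sX\le_sb\le_sX^{(2)}.$$
So, for any monotone policy $f$, the point $X$ is decided unless $f(X^{(-2)})\ne f(X^{(2)})$. By monotonicity the latter event has probability $\E f(X^{(2)})-\E f(X^{(-2)})\le2\tau$. Hence $U_s(A)\le C/K+4\tau\le\eps$ if $C_3$ is large enough.
\end{proof}

\section{Monotone likelihood ratio}

In this section all limits are taken as $n\to\infty$, and
$$c_*=\frac{e^\gamma}{\sqrt{2\pi e}}\approx0.431.$$
We identify the interior of $\Delta^n$ with $\R^n$ through the coordinates $z_k=\log(x_k/x_{k-1})$, $1\le k\le n$. In them $\le_r$ is the coordinatewise order. Let $Z=z(X)$.

\begin{lem}\label{lem:dens}
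The density of $Z$ is $p_n(z)=n!\,x_0\cdots x_n\le1$, and $\frac1n\log p_n(Z)\to-(1+\gamma)$ in probability.
\end{lem}
\begin{proof}
The vector $(X_1,\ldots,X_n)$ has density $n!$, and the map $z\mapsto(x_1,\ldots,x_n)$ has Jacobian $x_0\cdots x_n\le(n+1)^{-n-1}$. Furthermore,
$$\log p_n(Z)=\log n!+\sum_i\log E_i-(n+1)\log\sum_iE_i.$$
Now use Stirling's formula, the law of large numbers and $\E\log E_i=-\gamma$.
\end{proof}

One vector of normal scores will give both the extremal policy and the best direction in which to move a point.

\begin{defu}
Let $I(u)=\Phi'(\Phi^{-1}(u))$ for $0<u<1$, and $I(0)=I(1)=0$. Put
$$g_k=\sqrt{n+1}\,I\Big(\frac k{n+1}\Big),\qquad h_i=g_i-g_{i+1}\quad(0\le i\le n),\qquad w_k=h_k-h_{k-1}\quad(1\le k\le n).$$
Let $\rho(x)=(n+1)\sum_ih_ix_i$, and let $f_n$ be the indicator of $\{\rho\ge0\}$.
\end{defu}

\begin{lem}\label{lem:h}
The following hold.
\begin{enumerate}
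\item[(1)] $\sum_{i\ge k}h_i=g_k$, $h_{n-i}=-h_i$, $\sum_ih_i^2\to1$ and $\max_i|h_i|\to0$.
\item[(2)] $c\kappa_k/\sqrt n\le g_k\le\sqrt n$ for $1\le k\le n$, and $(g_1\cdots g_n)^{1/n}\sim\sqrt{n/(2\pi e)}$.
\item[(3)] $\frac1{(n+1)g_k}\le w_k\le\frac C{\sqrt n\,\kappa_k}$. In particular, $f_n$ is a linear policy.
\end{enumerate}
\end{lem}
\begin{proof}
We have $I'=-\Phi^{-1}$ and $I''=-1/I$. Thus $I$ is concave and symmetric, and $I(u)\ge c\min\{u,1-u\}$. The number $\sqrt{n+1}\,h_i$ is the average of $\Phi^{-1}$ over $[\frac i{n+1},\frac{i+1}{n+1}]$. Since $\int_0^1(\Phi^{-1})^2=1$, this gives (1). The function $\log I$ is monotone on each half of $(0,1)$ and has integral $-\frac12\log(2\pi e)$, so its Riemann sums give (2). Finally,
$$w_k=(n+1)^{-3/2}\int_{-1}^1\frac{1-|u|}{I\big(\frac{k+u}{n+1}\big)}\,du.$$
The function $1/I$ is convex, so Jensen's inequality gives the lower bound in (3). The upper bound follows from $(1-|u|)/(\kappa_k-|u|)\le1/\kappa_k$.
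\end{proof}

For fixed $s>0$ let $D_s=(sw_1\xi_1,\ldots,sw_n\xi_n)$, where the $\xi_k$ are now standard exponential variables that are independent of each other and of $Z$. Adding $D_s$ moves a point up. The next lemma says that this move is no easier to detect than a shift of a standard normal variable by $s$.

\begin{lem}\label{lem:shift}
For either sign, uniformly over Borel sets $B\subset\R^n$,
$$P[Z\pm D_s\in B]\le\tfrac12+e^{s^2/2}\big(P[Z\in B]-\Phi(-s)\big)+o(1).$$
Moreover, $P[Z\in B_n]\to0$ implies $P[Z\pm D_s\in B_n]\to0$.
\end{lem}
\begin{proof}
First let $b\in\R^{n+1}$ be deterministic with $\|b-sh\|_2\le n^{-1/4}$ or $\|b+sh\|_2\le n^{-1/4}$. Let $P_0$ and $P_1$ be the laws of $(E_i)_i$ and $(e^{b_i}E_i)_i$. Their log-likelihood ratio at a point $(t_i)_i$ is
$$\Lambda=\sum_i\big((1-e^{-b_i})t_i-b_i\big).$$
Since $\sum b_i^2\to s^2$ and $\max|b_i|\to0$, Lyapunov's central limit theorem shows that $\Lambda$ converges in law to $N(-s^2/2,s^2)$ under $P_0$ and to $N(s^2/2,s^2)$ under $P_1$. The quantity $P_1(F)-e^yP_0(F)$ is largest for the event $F=\{\Lambda>y\}$. So, for each fixed $y$ and all events $F$,
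\begin{equation}\label{eq:np}
P_1(F)\le e^yP_0(F)+\Phi\Big(\frac s2-\frac ys\Big)-e^y\Phi\Big(-\frac s2-\frac ys\Big)+o(1).
\end{equation}
This holds along every sequence of such vectors $b$, hence uniformly in $b$. Multiplying each $E_i$ by $e^{b_i}$ adds $b_k-b_{k-1}$ to $Z_k$.

Now $\pm D_s$ is the vector of differences of $b=\pm s(h+r)$, where $r_k-r_{k-1}=w_k(\xi_k-1)$ and $r_{\lfloor n/2\rfloor}=0$. By Lemma \ref{lem:h}(3),
$$\E\|r\|_2^2=\sum_k\kappa_kw_k^2\le\frac{C\log n}n.$$
So $s\|r\|_2\le n^{-1/4}$ with probability tending to $1$. Condition on $D_s$ and apply \eqref{eq:np}. The choice $y=s^2/2$ gives the first claim, and arbitrarily large $y$ give the second.
\end{proof}

The following is a case of the soft covering argument from information theory \cite{Wyn,HV}.

\begin{lem}\label{lem:cover}
Suppose that $\liminf N^{1/n}/n^{3/2}>c_*/s$, and let $Z_1,\ldots,Z_N$ be independent copies of $Z$. Given these points, let $\nu^\pm$ be the average over $j$ of the laws of $Z_j\pm D_s$. Then the total variation distance between $\nu^\pm$ and the law of $Z\pm D_s$ tends to $0$ in probability.
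\end{lem}
\begin{proof}
Let $q$ be the density of $\pm D_s$. For a small fixed $\delta>0$ put
$$L=\frac{e^{-(1-\delta)n}}{\prod_k(sw_k)},\qquad\mathcal T=\{z\;|\;p_n(z)\ge e^{-(1+\gamma+\delta)n}\}.$$
Then $P[q(\pm D_s)>L]=P[\sum\xi_k<(1-\delta)n]\to0$. Also $\operatorname{Vol}(\mathcal T)\le e^{(1+\gamma+\delta)n}$, and $P[Z\pm D_s\notin\mathcal T]\to0$ by Lemmas \ref{lem:dens} and \ref{lem:shift}.

Let $q_1=q1_{\{q\le L\}}$. For each $z$, the variance of $\frac1N\sum_jq_1(z-Z_j)$ is at most $L\,(p_n*q)(z)/N$. Using the Cauchy--Schwarz inequality on $\mathcal T$ and the triangle inequality for the rest, we get
$$\E\int\Big|\frac1N\sum_jq(z-Z_j)-(p_n*q)(z)\Big|\,dz\le\sqrt{\frac{L\operatorname{Vol}(\mathcal T)}N}+2P[Z\pm D_s\notin\mathcal T]+2P[q(\pm D_s)>L].$$
By Lemma \ref{lem:h}, $L\operatorname{Vol}(\mathcal T)\le(e^{2\delta+o(1)}c_*n^{3/2}/s)^n$. So the right side tends to $0$ if $\delta$ is small enough.
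\end{proof}

In the other direction, we bound what one point can decide near the boundary of $f_n$.

\begin{lem}\label{lem:one}
Let $0<s_1<s_2$. There are sets $\mathcal G_n\subset\{0\le\rho\le s_1\}$ with $\mu(\mathcal G_n)\to\Phi(s_1)-\frac12$ such that, for large $n$, every $a\in\Delta^n$ with $\rho(a)\ge0$ satisfies
$$\mu\{x\in\mathcal G_n\;|\;a\le_rx\}\le\Big(\frac{s_2}{c_*n^{3/2}}\Big)^n.$$
\end{lem}
\begin{proof}
Choose $0<\delta<\frac13$ so small that $\sigma=s_1/(1-3\delta)$ satisfies $\sigma e^\delta<s_2$. Let $l=\lceil n/\log^2n\rceil$, $M=\{l+1,\ldots,n-l\}$ and $m=n-2l$. Then $\min_{k\in M}g_k\to\infty$. The vector $Z_M=(Z_k)_{k\in M}$ consists of the successive log-ratios of $E_l,\ldots,E_{n-l}$, so it has density $p_m$. Put $\rho_k(x)=(n+1)\sum_{i\ge k}h_ix_i$. Let $\mathcal G_n$ be the set of interior points $x$ with
$$0\le\rho(x)\le s_1,\qquad\rho_k(x)\ge(1-\delta)g_k\ \ (k\in M),\qquad p_m(z_M(x))\le e^{-(1+\gamma-\delta)m}.$$
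We have
$$\rho_k(X)=\frac{n+1}{\sum_iE_i}\Big(g_k+\sum_{i\ge k}h_i(E_i-1)\Big).$$
For $k=0$ this shows that $\rho(X)$ is asymptotically standard normal. By Kolmogorov's inequality, the maximum over $k$ of the absolute value of the last sum is bounded in probability. Together with Lemma \ref{lem:dens} this gives $\mu(\mathcal G_n)\to\Phi(s_1)-\frac12$.

Differentiation gives
\begin{equation}\label{eq:grad}
\frac{\partial\rho}{\partial z_k}=\rho_k(x)-\rho(x)\sum_{i\ge k}x_i=(n+1)\sum_{j<k\le i}(h_i-h_j)x_ix_j.
\end{equation}
For $x\in\mathcal G_n$, $k\in M$ and large $n$, the middle expression is at least $(1-2\delta)g_k$.

Let $x\in\mathcal G_n$, $a\le_rx$ and $\rho(a)\ge0$. The ratios $u_i=a_i/x_i$ are nonincreasing. If $u_{n-l}=0$, then $a$ lies below the normalized restriction of $x$ to the indices $i<n-l$. At that point $\rho$ has the sign of $\rho(x)-\rho_{n-l}(x)<0$, which contradicts $\rho(a)\ge0$. Hence $z_M(a)$ is finite. Put $y_k=z_k(x)-z_k(a)\ge0$ for $k\in M$ and $y_k=0$ otherwise. Let $x(t)$ be the point with coordinates $z(x)-ty$. For $0\le t\le1$ the ratios $a_i/x_i(t)$ are still nonincreasing, so $\rho(x(t))\ge\rho(a)\ge0$.

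We claim that $\sum g_ky_k\le\sigma$. Otherwise choose $t<1$ with $t\sum g_ky_k=\sigma$. Then $t\sum y_k\le\sigma/\min_Mg_k=o(1)$, so between $x$ and $x(t)$ every coordinate $x_i$ changes by a factor $1+o(1)$, uniformly. All terms on the right of \eqref{eq:grad} are positive. Hence $\partial\rho/\partial z_k>(1-3\delta)g_k$ along this segment, for all $k\in M$. This gives $\rho(x(t))<s_1-(1-3\delta)\sigma=0$, a contradiction.

Thus $z_M(x)$ lies in a simplex with vertex $z_M(a)$ and volume $\sigma^m/(m!\prod_Mg_k)$. Since $(n-m)\log n=o(n)$, Lemma \ref{lem:h}(2) shows that the measure in question is at most
$$e^{-(1+\gamma-\delta)m}\frac{\sigma^m}{m!\prod_{k\in M}g_k}=\Big(\frac{\sigma e^{\delta+o(1)}}{c_*n^{3/2}}\Big)^n.$$
The choice of $\delta$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:r}
Fix $s>0$, and let $N=N(n)$ satisfy $N^{1/n}/n^{3/2}\to c_*/s$.
\begin{enumerate}
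\item[(1)] For any sets $A_n\subset\Delta^n$ with $|A_n|\le N$, we have $\liminf U_r(f_n,A_n)\ge2\Phi(s)-1$.
\item[(2)] If $A_n$ consists of $N$ independent uniform points, then $U_r(A_n)\to2\Phi(s)-1$ in probability.
\end{enumerate}
Consequently, for every fixed $0<\eps<1$,
$$\lim_{n\to\infty}\frac{Q_r(n,\eps)^{1/n}}{n^{3/2}}=\frac{e^\gamma}{\sqrt{2\pi e}\;\Phi^{-1}\big(\frac{1+\eps}2\big)}.$$
\end{theorem}
\begin{proof}
Take $0<s_1<s_2<s$. A point of $\mathcal G_n$ can be decided only by a point $a$ below it with $\rho(a)\ge0$. By Lemma \ref{lem:one}, the decided part of $\mathcal G_n$ has measure at most $(s_2/s+o(1))^n\to0$. The reflection $x\mapsto(x_n,\ldots,x_0)$ preserves $\mu$, reverses $\le_r$ and changes the sign of $\rho$. So the same holds for the mirror image of $\mathcal G_n$. Hence $\liminf U_r(f_n,A_n)\ge2\Phi(s_1)-1$, and $s_1\uparrow s$ gives (1).

For (2) take $t>s$, and form $\nu^\pm$ from $A_n$ and $D_t$. Let $f$ be any monotone policy, and let $\alpha$ be the fraction of the points of $A_n$ at which $f=1$. Let $V_1$ and $V_0$ be the sets of decided points at which $f=1$ and $f=0$, respectively. Since $D_t$ has nonnegative coordinates, $\nu^+(V_1)\ge\alpha$ and $\nu^-(V_0)\ge1-\alpha$. Add these inequalities and apply Lemmas \ref{lem:cover} and \ref{lem:shift}:
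$$1\le\nu^+(V_1)+\nu^-(V_0)\le1+e^{t^2/2}\big(\mu(V_1)+\mu(V_0)-2\Phi(-t)\big)+\zeta_n,$$
where $\zeta_n\geq0$ does not depend on $f$ and tends to $0$ in probability. Therefore
$$U_r(f,A_n)=1-\mu(V_1)-\mu(V_0)\le2\Phi(t)-1+\zeta_n$$
for all $f$ at once. Letting $t\downarrow s$ and using (1), we obtain (2).

The last claim follows from (1) with $s>\Phi^{-1}(\frac{1+\eps}2)$ and from (2) with $s<\Phi^{-1}(\frac{1+\eps}2)$.
\end{proof}

\section{Monotone likelihood ratio when guessing is allowed}

\begin{defu}
Let $Q_r^{\mathrm{ran}}(n,\eps)$ be the least $N$ for which some randomized algorithm does the following. Given any MLR monotone policy $f$, it evaluates $f$ at no more than $N$ adaptively chosen points, and returns a function $\hat f:\Delta^n\to\{0,1\}$ with $\E\,\mu\{\hat f\ne f\}\le\eps$.
\end{defu}

Throughout this section $2^{-n}\le\eps\le\frac14$. The first lemma uses the random ball partitions of \cite{CCGGP}.

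\begin{lem}\label{lem:anti}
There are finitely many compact subsets of $\Delta^n$, of total measure at least $5\eps/2$ and each of measure at most $(C\eps/\sqrt n)^n$, such that points of different sets are never MLR comparable.
\end{lem}
\begin{proof}
Let $b_k=k(n+1-k)/2$, $\psi(z)=\sum b_kz_k$ and $\|z\|=\sum b_k|z_k|$. Then $\psi(Z)=\sum_i(i-\frac n2)\log E_i$ has variance at most $n^3$. Let $r=32\eps n^{3/2}$. By Lemma \ref{lem:slab}, some slab $S=\{\theta\le\psi\le\theta+r\}$ has measure at least $3\eps$. Comparable points of $S$ are at distance at most $r$.

Let $R=10nr$ and take a Poisson process of unit intensity on $\R^n\times[0,\infty)$, the last coordinate being time. For $z\in S$ consider the earliest Poisson point within distance $R+r$ of $z$, and assign $z$ to it if it lies within distance $R$. This happens with probability $(R/(R+r))^n\ge0.9$, so in some realization the assigned points have measure at least $2.7\eps$.

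Suppose that $z,z'$ are assigned and $\|z-z'\|\le r$. Then both of their Poisson points lie within distance $R+r$ of both $z$ and $z'$, so they coincide. Hence points of different classes are incomparable. Since $p_n\le1$, a class has measure at most the volume of a ball of radius $R$, which is
$$\frac{(2R)^n}{n!\prod b_k}=\frac{(4R)^n}{(n!)^3}\le\Big(\frac{C\eps}{\sqrt n}\Big)^n.$$
Finally, pass to compact subsets of finitely many classes.
\end{proof}

The algorithm estimates the coefficients of $f$ in a fixed orthonormal system, as in \cite{BT}. Haar functions were used for this purpose in \cite{Kun}.

\begin{lem}\label{lem:space}
There is a subspace of $L^2(\mu)$ of dimension at most $(C\sqrt n/\eps)^n$ from which every MLR monotone policy has squared distance at most $\eps/8$.
\end{lem}
\begin{proof}
By mollifying in the coordinates $z$, it suffices to approximate smooth functions $G:\R^n\to[0,1]$ with bounded partial derivatives $G_k\ge0$. Write $G(Z)=F(E_0,\ldots,E_n)$ and $\partial_i=E_i\,\partial/\partial E_i$. Then $\partial_iF=G_i-G_{i+1}$, where $G_0=G_{n+1}=0$. Hence $\sum_i|\partial_iF|\le2\sum_kG_k=2\sum_ii\,\partial_iF$. Integration by parts gives $\E\,\partial_iF=\E[F\cdot(E_i-1)]$, and so
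\begin{equation}\label{eq:var}
\sum_i\E|\partial_iF|\le2\,\E\Big|\sum_ii(E_i-1)\Big|\le2n^{3/2}.
\end{equation}

Divide $(0,\infty)$ into the intervals $[2^{-j},2^{1-j})$ and $[j,j+1)$, $j\ge1$. This divides $(0,\infty)^{n+1}$ into boxes $B$ whose probabilities satisfy $\sum_B\sqrt{P(B)}\le C^{n+1}$. The boxes with $P(B)<\beta$ have total probability at most $\sqrt\beta\,C^{n+1}$. Since $\eps\ge2^{-n}$, we may discard probability at most $\eps/16$ and keep at most $C^n$ boxes.

Inside a box, use the conditional distribution functions of the $E_i$ as coordinates. These are independent and uniform on $[0,1]$. Expand $F$ in the tensor Haar basis, with coefficients $F_B(\alpha)$, $\alpha\in\{0,1,\ldots\}^{n+1}$. In each variable the indices below $2^j$ span the step functions of mesh $2^{-j}$. Let $V_i(B)$ be the conditional mean of the total variation of $F$ across $B$ in direction $i$. The variance of a $[0,1]$-valued function on an interval is at most its variation there, so
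$$\sum_{\alpha:\,\alpha_i\ge2^j}F_B(\alpha)^2\le2^{-j}V_i(B).$$
Each of our intervals $J$ satisfies $P[E_i\in J]\le e\cdot te^{-t}$ for all $t\in J$. Hence $\sum_BP(B)V_i(B)\le e\,\E|\partial_iF|$.

Let $K$ be the least power of $2$ with $K\ge176\sqrt n/\eps$. Let $\omega(\alpha)$ be the number of pairs $(i,j)$ with $j\ge0$ and $\alpha_i\ge2^jK$. By \eqref{eq:var},
$$\sum_BP(B)\sum_\alpha\omega(\alpha)F_B(\alpha)^2\le\frac{4e\,n^{3/2}}K\le\frac{n\eps}{16}.$$
So discarding the indices with $\omega(\alpha)>n$ adds at most $\eps/16$ to the squared error. The number of indices kept in each box is at most
$$4^n\sum_\alpha4^{-\omega(\alpha)}=4^n(3K/2)^{n+1}.$$
Since $K\le C^n$, we have approximated $F$ from a fixed space of dimension at most $(C\sqrt n/\eps)^n$. Conditional expectation given $X$ maps this space into $L^2(\mu)$, fixes $F$ and does not increase distances.
\end{proof}

\begin{theorem}\label{thm:g}
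There are absolute constants $c,C>0$ such that, for $n\ge2$ and $2^{-n}\le\eps\le\frac14$,
$$\Big(\frac{c\sqrt n}\eps\Big)^n\le Q_r^{\mathrm{ran}}(n,\eps)\le\Big(\frac{C\sqrt n}\eps\Big)^n.$$
The upper bound is attained with evaluations at independent uniform points.
\end{theorem}
\begin{proof}
Let $\varphi_1,\ldots,\varphi_d$ be an orthonormal basis of the space in Lemma \ref{lem:space}. Estimate each $\int f\varphi_j\,d\mu$ by its average over $N=\lceil8d/\eps\rceil$ independent uniform points. Each estimate is unbiased and has variance at most $1/N$. The resulting function therefore has expected squared distance at most $\eps/8+d/N\le\eps/4$ from $f$. Rounding it to $\{0,1\}$ gives expected error at most $\eps$. Since $1/\eps\le2^n$, this proves the upper bound.

For the lower bound let $S_1,S_2,\ldots$ be the sets of Lemma \ref{lem:anti}, and let $S_j^+$ be the compact set of points that dominate some point of $S_j$. Choose independent fair bits $\sigma_j$. Following a device of \cite{CWX}, put $f(x)=0$ if $x$ lies in none of the sets $S_j^+$, $f(x)=\sigma_j$ if it lies in $S_j^+$ only, and $f(x)=1$ if it lies in at least two of them. Then $f$ is a monotone policy, and $f=\sigma_j$ on $S_j$.

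Each evaluation reveals at most one bit, and the unrevealed bits remain fair. So any algorithm with $N$ evaluations has average error at least
$$\frac12\Big(\frac{5\eps}2-N\Big(\frac{C\eps}{\sqrt n}\Big)^n\Big).$$
This is at most $\eps$ only if $N\ge\frac\eps2(\sqrt n/(C\eps))^n$. The lower bound follows because $\eps\ge2^{-n}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} M. \v S. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Math. USSR-Sb.} 2 (1967), 295--317.
\bibitem{BT} N. H. Bshouty and C. Tamon, On the Fourier spectrum of monotone functions, \emph{J. ACM} 43 (1996), 747--770.
\bibitem{CCGGP} M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, Approximating a finite metric by a small number of tree metrics, \emph{Proc. FOCS}, 1998.
\bibitem{CWX} X. Chen, E. Waingarten and J. Xie, Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness, \emph{Proc. STOC}, 2017.
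\bibitem{CCGO} F. D. Cunden, J. Czartowski, G. Gramegna and A. de Oliveira Junior, Relative volume of comparable pairs under semigroup majorization, arXiv:2410.23196.
\bibitem{Fri} S. Fried, The probability that two random points on the $n$-probability simplex are comparable with respect to the first order stochastic dominance and the monotone likelihood ratio partial orders, arXiv:1910.01752.
\bibitem{HV} T. S. Han and S. Verd\'u, Approximation theory of output statistics, \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.
\bibitem{HNW} A. Hinrichs, E. Novak and H. Wo\'zniakowski, The curse of dimensionality for the class of monotone functions and for the class of convex functions, \emph{J. Approx. Theory} 163 (2011), 955--965.
\bibitem{JP} D. R. Jiang and W. B. Powell, An approximate dynamic programming algorithm for monotone value functions, \emph{Oper. Res.} 63 (2015), 1489--1511.
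\bibitem{Kri} V. Krishnamurthy, \emph{Partially Observed Markov Decision Processes}, Cambridge University Press, 2016.
\bibitem{Kun} R. J. Kunsch, The difficulty of Monte Carlo approximation of multivariate monotone functions, arXiv:1803.00099.
\bibitem{Lov} W. S. Lovejoy, Some monotonicity results for partially observed Markov decision processes, \emph{Oper. Res.} 35 (1987), 736--743.
\bibitem{Pap} A. Papageorgiou, Integration of monotone functions of several variables, \emph{J. Complexity} 9 (1993), 252--268.
\bibitem{Ren} A. R\'enyi, On the theory of order statistics, \emph{Acta Math. Acad. Sci. Hungar.} 4 (1953), 191--231.
\bibitem{Wyn} A. D. Wyner, The common information of two dependent random variables, \emph{IEEE Trans. Inform. Theory} 21 (1975), 163--179.
\end{thebibliography}

\end{document}
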